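# Optimal Regret for Dose Allocation in Adaptive Clinical Trials with Overdose Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An early-phase trial must learn which dose works best while protecting its participants from doses that are too toxic. Under a one-parameter toxicity model, the SEEDA design of Shen, Wang, Villar and van der Schaar (2020) bounds both the efficacy regret and the expected number of overdosed patients by $O(\log n)$. We present Certified Escalation Dose Allocation (CEDA) for the same model. Its expected number of overdosed patients is at most a prescribed $\delta<1$, in every instance and for every trial size. When $\delta=n^{-o(1)}$, its regret has the optimal leading constant. This constant is strictly below the Lai–Robbins constant of earlier safe bandit algorithms when response and toxicity are dependent. For $\delta=n^{-\beta}$ we determine the optimal constant of each instance, and we show that with three or more doses one design can attain it in all instances only if $\beta=0$. For increase-then-plateau efficacy, a variant has regret bounded in $n$. Its coefficient of $\log(1/\delta)$ is optimal for toxicity thresholds up to $0.2$, and within 10% of optimal for thresholds up to $0.35$.

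## 1 Introduction

In an adaptive dose-finding trial, each patient's dose depends on the outcomes of earlier patients. Classical designs such as the continual reassessment method (O'Quigley et al., 1990) use these outcomes to locate the Maximum Tolerated Dose (MTD). Participants also hope to benefit from treatment, so it is natural to ask how much efficacy must be given up to keep them safe.

Shen et al. (2020) studied this question as a multi-armed bandit problem with a one-parameter toxicity model and unrestricted efficacy. Their main theorem gives SEEDA logarithmic regret, without a matching lower bound. SEEDA starts by administering every dose, including the unsafe ones, and its bound on unsafe allocations is logarithmic at the confidence level needed for logarithmic regret. Chen et al. (2022) later obtained Kullback–Leibler (KL) constants for safe bandits with no toxicity model, again with logarithmically many unsafe allocations.

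In this paper, we determine the optimal regret in the model of Shen et al. under a stronger requirement: the expected number of overdosed patients in the whole trial is at most $\delta$. Our design, CEDA, uses the toxicity model twice. It certifies each dose before anyone receives it, and it uses a patient's toxicity outcome to remove noise from the efficacy outcome. We prove a regret bound for all $n$ and $\delta$, characterize the trade-off between regret and safety by a linear program, and then treat increase-then-plateau efficacy. Table 1 compares the guarantees, in the notation of Section 2.

**Table 1.** Leading terms. Sums run over the safe suboptimal doses. Here $c$ is SEEDA's exploration coefficient and $t_1=\Theta(\log n)$ is its burn-in time.

| Design | Structure | Regret | Expected unsafe allocations |
|---|---|---|---|
| SEEDA | toxicity model | $\sum_k \frac{c\log n}{\Delta_k}+\frac{t_1}{2}$ | $O(\log n)$ |
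| Chen et al. (2022) | none | $\sum_k\frac{\Delta_k\log n}{\mathrm{kl}(q_k,q^*)}$, plus terms for unsafe doses | $O(\log n)$ |
| **CEDA**, $\delta=n^{-o(1)}$ | toxicity model | $\sum_k\frac{\Delta_k\log n}{J_k}$ (optimal) | $\le\delta$ |
| SEEDA-Plateau | model and plateau | $O(\log n)$ | $O(\log n)$ |
| **CEDA-Plateau** | model and plateau | $B\log(1/\delta)$, with $B$ as in Section 4 | $\le\delta$ |

## 2 Model and problem formulation

### 2.1 The dose-finding model

There are $K$ doses and a toxicity threshold $\theta\in(0,1)$. Patient $t$ receives dose $I(t)$ and has a binary efficacy outcome $X_t$ and a binary toxicity outcome $Y_t$. Given the dose, the pair $(X_t,Y_t)$ is independent of the past. Dose $k$ has toxicity probability $p_k=p_k(a^*)$, where the functions $p_k(\cdot)$ are known and $a^*$ is not.

**Assumption 1.** The parameter set $\mathcal A$ is a compact interval. The functions $p_k:\mathcal A\to(0,1)$ are continuous and strictly decreasing, with $p_1(\cdot)<\dots<p_K(\cdot)$. For each $k$, some interior point $a_k$ satisfies $p_k(a_k)=\theta$.

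For a sufficiently large $\mathcal A\subset(0,\infty)$, this covers the power model used by Shen et al.,
$$p_k(a)=\Big(\frac{1+\tanh d_k}{2}\Big)^a,\qquad d_1<\dots<d_K. \tag{1}$$
We have $a_1<\dots<a_K$. As in that paper, the lowest dose is safe and no dose lies exactly at the threshold. Thus $a^*>a_1$ and $\Gamma=\min_k|a^*-a_k|>0$. The safe doses are $1,\dots,M$, where $M=\max\{k:a_k<a^*\}$ is the MTD.

Efficacy is unrestricted. At dose $k$, let $q_{ky}=\mathbb P(X=1\mid Y=y)$, so that the efficacy probability is $q_k=(1-p_k)q_{k0}+p_kq_{k1}$. An *instance* $\nu$ consists of $a^*$ and the numbers $q_{ky}\in[0,1]$.

Let $q^*=\max_{k\le M}q_k$, and let $k^*$ be the lowest safe dose attaining it. Put $\Delta_k=q^*-q_k$ and $\mathcal S=\{k\le M:\Delta_k>0\}$, and let $\Delta_{\min}=\min_{k\in\mathcal S}\Delta_k$.

### 2.2 Problem formulation

Let $N_k(t)$ count the first $t$ patients who receive dose $k$. We consider two objectives.

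- **Effective treatment.** The regret is $R(n)=\mathbb E\sum_{t\le n}(q^*-q_{I(t)})^+$.
- **Few overdoses.** The number of unsafe allocations is $U(n)=\sum_{k>M}N_k(n)$.

For $\delta\in(0,1)$, a design is **$\delta$-safe** if $\mathbb E\,U(n)\le\delta$ in every instance. We minimize regret among such designs, and write $L=\log(1/\delta)$.

With probability at least $1-\delta$, a $\delta$-safe design overdoses nobody. It therefore meets the criterion analyzed by Shen et al.,
$$e(n):=\mathbb P\Big[\frac1n\sum_{t\le n}p_{I(t)}>\theta\Big]\le\delta .$$
Their regret omits the positive part, so it is at most $R(n)$. For a $\delta$-safe design, both versions are within $\delta$ of $\sum_{k\in\mathcal S}\Delta_k\mathbb E N_k(n)$.

Two information quantities govern the problem. Let $\mathrm{kl}$ be the Bernoulli KL divergence. The evidence that one patient at dose $j$ gives about the safety of dose $k$ is
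$$D_{jk}=\mathrm{kl}\big(p_j(a^*),p_j(a_k)\big).$$
For $v\in(q_k,1]$, the evidence that one patient at dose $k$ gives against efficacy $v$ is
$$J_k(v)=\min_{u\in[0,1]^2}\big\{(1-p_k)\,\mathrm{kl}(q_{k0},u_0)+p_k\,\mathrm{kl}(q_{k1},u_1):\ (1-p_k)u_0+p_ku_1\ge v\big\}.$$
Write $J_k=J_k(q^*)$, with the convention $1/\infty=0$.

**Proposition 1.** *We have $J_k(v)\ge\mathrm{kl}(q_k,v)\ge2(v-q_k)^2$. For $v<1$, the first inequality is an equality if and only if $X$ and $Y$ are independent at dose $k$. If $X=Y$ at a dose $k\in\mathcal S$, then $\Delta_k/J_k\le1$.*

The last statement shows that the gain over $\Delta_k/\mathrm{kl}(q_k,q^*)$, which is of order $1/\Delta_k$, can be arbitrarily large.

## 3 The CEDA algorithm

### 3.1 Algorithm description

CEDA keeps the two steps of SEEDA: it forms an admissible set and then maximizes an efficacy index over that set. Both steps use the pooled estimate
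$$\hat a(t)=\arg\min_{a\in\mathcal A}\Big|\sum_{s\le t}\big(p_{I(s)}(a)-Y_s\big)\Big|,\qquad \hat a(0)=a_1. \tag{2}$$
Let $\ell(y,p)=y\log p+(1-y)\log(1-p)$. The safety statistic of dose $k\ge2$ is
$$Z_k(t)=\sum_{s\le t}\Big[\ell\big(Y_s,p_{I(s)}(\hat a(s-1)\vee a_k)\big)-\ell\big(Y_s,p_{I(s)}(a_k)\big)\Big]-\log\big((t+1)(t+2)\big). \tag{3}$$
Dose $k$ *passes* at time $t$ if $Z_k(t)\ge L$ and $\hat a(t)\ge a_k$. The admissible set is $\{1,\dots,m(t)\}$, where $m(t)\ge1$ is the largest $m$ such that doses $2,\dots,m$ all pass.

Among the first $t$ patients, let $N_{ky}(t)$ count those with dose $k$ and toxicity outcome $y$, and let $\hat q_{ky}(t)$ be their response rate. With $\tilde p_k=p_k(\hat a(t))$ and $f(t)=\log(t+3)+6\log\log(t+3)$, the index is
$$F_k(t)=\max_{u\in[0,1]^2}\Big\{(1-\tilde p_k)u_0+\tilde p_ku_1:\ \sum_{y=0}^1N_{ky}(t)\,\mathrm{kl}(\hat q_{ky}(t),u_y)\le f(t)\Big\}. \tag{4}$$
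Terms with $N_{ky}(t)=0$ are omitted. Computing (4) is a convex problem in two variables.

> **Algorithm 1: CEDA**
>
> **Input:** the functions $p_k(\cdot)$, the threshold $\theta$, the level $\delta$.
>
> For $t=0,\dots,n-1$:
> 1. Compute $\hat a(t)$ and $m(t)$ from (2) and (3).
> 2. Give patient $t+1$ a dose $I(t+1)\in\arg\max_{k\le m(t)}F_k(t)$.
> 3. Observe $X_{t+1}$ and $Y_{t+1}$.
>
> **Output:** $\hat d(n)=\max\{k:a_k\le\hat a(n)\}$, or dose 1 if this set is empty.

The allocation rule needs neither the horizon nor the Hölder constants that SEEDA takes as input.

### 3.2 Performance analysis

We analyze efficacy, safety and recommendation in turn, and then establish optimality. The proofs are in the supplementary material.

#### 3.2.1 Cumulative efficacy

The first two lemmas hold under any allocation rule. For $\zeta>0$, define
$$g_\zeta=\min\{|p_k(a)-p_k(a^*)|:\ k\le K,\ a\in\mathcal A,\ |a-a^*|\ge\zeta\}>0,$$
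with $g_\zeta=1$ if the set is empty.

**Lemma 1.** *$\mathbb P[|\hat a(t)-a^*|\ge\zeta]\le2\exp(-2tg_\zeta^2)$.*

**Lemma 2.** *$\mathbb P[m(t)>M]\le\min\big\{\frac{\delta}{(t+1)(t+2)},\,2\exp(-2tg_\Gamma^2)\big\}$.*

Call $k<k^*$ a *record dose* if $q_k\ge q_j$ for all $j<k$. For such a dose, let $k^+=\min\{j>k:q_j>q_k\}$ and $w_k=1/D_{k,k^+}$. Set $w_k=0$ for every other dose. CEDA treats patients mainly at record doses while it waits for a better dose to pass. Our main result follows.

**Theorem 1.** *For every instance and every $\varepsilon>0$ there is a constant $C$ such that, for all $n\ge1$ and $\delta\in(0,1)$, CEDA satisfies*
$$R(n)\le\sum_{k\in\mathcal S}\Delta_k\max\Big\{\frac{\log n}{J_k},\ w_k\log\frac1\delta\Big\}+\varepsilon\log\frac n\delta+C. \tag{5}$$

Theorem 1 of Shen et al. has the form $\sum_{k\in\mathcal S}c\log n/\Delta_k+t_1/2+n\delta Q+O(1)$, where $Q=\max_k|\Delta_k|$. Bound (5) improves each of the three growing terms.

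- The coefficient $c/\Delta_k$ becomes $\Delta_k/J_k\le1/(2\Delta_k)$.
- Under their condition $|p_k(a)-p_k(a')|\ge C_1|a-a'|^{\gamma_1}$ with $\gamma_1>1$, their burn-in time satisfies $t_1\ge K^{2\gamma_1}L/(2C_1^2\Gamma^{2\gamma_1})$. Pinsker's inequality then gives $\sum_k\Delta_kw_kL\le(K-1)K^{-2\gamma_1}t_1$. This term also enters through a maximum rather than a sum.
- The term $n\delta Q$ disappears, so logarithmic regret no longer requires $\delta$ to shrink with $n$.

Our constant $C$ depends on the instance, and we do not make it explicit.

#### 3.2.2 Safety constraint violation

**Theorem 2.** *Any design with $I(t+1)\le m(t)$ for all $t$, and in particular CEDA, is $\delta$-safe for every $n$. Moreover, each instance has constants $C,c'>0$, independent of $n$ and $\delta$, such that*
$$e(n)+\mathbb P\Big[\frac1n\sum_{t\le n}Y_t>\theta\Big]\le Ce^{-c'n}.$$

Thus, even with $\delta$ fixed, the average-toxicity constraint is violated only with exponentially small probability.

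#### 3.2.3 Recommendation accuracy

**Corollary 1.** *CEDA recommends the MTD with probability at least $1-2\exp(-2ng_\Gamma^2)$.*

#### 3.2.4 Optimality and the price of safety

Fix levels $\delta_n$ with $\log(1/\delta_n)/\log n\to\beta\in[0,\infty)$. A family of designs, one for each $n$, is *valid* if its $n$-th member is $\delta_n$-safe and $R(n)\le n^{o(1)}$ in every instance. Define
$$V(\nu,\beta)=\min\Big\{\sum_{k\in\mathcal S}\Delta_kx_k:\ \ x_k\ge\frac1{J_k}\ \ (k\in\mathcal S),\quad \sum_{j<k}x_jD_{jk}\ge\beta\ \ (2\le k\le k^*)\Big\}. \tag{6}$$
The first constraints say that each inferior dose must be ruled out. The second say that each dose up to $k^*$ must be certified using lower doses only.

**Theorem 3.**

1. *Every valid family has $\liminf_nR(n)/\log n\ge V(\nu,\beta)$ in every instance $\nu$.*
2. *For each instance $\nu$, some valid family has $R(n)/\log n\to V(\nu,\beta)$ in $\nu$.*
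3. *CEDA is valid. It has $R(n)/\log n\to V(\nu,\beta)$ if $k^*\le2$, or if $\beta w_k\le1/J_k$ for all $k\in\mathcal S$. In particular, for $\beta=0$ it is optimal in every instance:*
$$\lim_{n\to\infty}\frac{R(n)}{\log n}=\sum_{k\in\mathcal S}\frac{\Delta_k}{J_k}.$$

The lower bound $V(\nu,0)$ also holds for families allowed $n^{o(1)}$ expected overdoses. Reducing overdoses to $\delta_n=n^{-o(1)}$ therefore costs nothing at leading order.

The family in part 2 is tuned to $\nu$. For $\beta>0$ this cannot be avoided, because the cheapest way to certify a dose depends on its efficacy, which cannot be observed before certification.

**Theorem 4.** *In model (1) with $K\ge3$ and $\beta>0$, there are two instances such that no valid family has $R(n)/\log n\to V(\nu,\beta)$ in both.*

Hence, in this model, a family that is optimal in every instance exists if and only if $\beta=0$.

## 4 Extension to the increase-then-plateau efficacy model

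For molecularly targeted agents, efficacy is commonly assumed to rise and then level off. We use only the ordering.

**Assumption 2.** $q_1\le q_2\le\dots\le q_K$.

> **Algorithm 2: CEDA-Plateau.** Run Algorithm 1 with step 2 replaced by $I(t+1)=m(t)$.

Theorem 2 and Corollary 1 apply unchanged. If $k^*=1$ the regret is zero, so suppose $k^*\ge2$. Let $x^\circ$ solve the triangular system $\sum_{j<k}x_j^\circ D_{jk}=1$ for $2\le k\le k^*$, and put
$$B=\sum_{j<k^*}\Delta_jx_j^\circ,\qquad \kappa=\max_{i\le j<k\le k^*}\frac{D_{ik}}{D_{jk}} .$$

**Theorem 5.** *Fix an instance satisfying Assumption 2. For every $\varepsilon>0$ there is a constant $C$ such that CEDA-Plateau has*
$$R(n)\le(B+\varepsilon)\log(1/\delta)+C\qquad\text{for all } n \text{ and } \delta.$$
*In the same instance, every $\delta$-safe design has*
$$R(n)\ge\frac{B\,(L-\log2)}{\kappa+BL/(n\Delta_{\min})}.$$

For fixed $\delta$ the regret is bounded in $n$, whereas Theorem 3 of Shen et al. gives $O(\log n)$. When $L\to\infty$ and $L=o(n)$, the two bounds agree up to the factor $\kappa$. This factor is close to one at the usual thresholds.

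**Proposition 2.** *In model (1), for any number and placement of doses, $\kappa=1$ if $\theta\le0.2$, and $\kappa<1.1$ if $\theta\le0.35$.*

CEDA-Plateau recommends the MTD, which has efficacy $q^*$ but may lie above $k^*$. We therefore do not improve Theorem 4 of Shen et al., which concerns identifying $k^*$. Appendix I shows that consistent identification of $k^*$ is incompatible with bounded regret.

## 5 Numerical illustration

We evaluate the leading coefficients in the main scenario of Shen et al. These values come from the formulas above; we ran no simulations.

The toxicities are $(0.01,0.05,0.15,0.2,0.45,0.6)$, the efficacies are $(0.1,0.35,0.6,0.6,0.6,0.6)$, and $\theta=0.35$. We use model (1) with $a^*=1$ and independent outcomes, the least favorable case for $J_k$. Then
$$J_1\approx0.551,\quad J_2\approx0.127,\quad D_{12}\approx0.180,\quad D_{13}\approx0.050,\quad D_{23}\approx0.085.$$

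With $c=2$, the first term alone of the SEEDA bound is $12\log n$. CEDA attains the optimal $2.88\log n$ for every $\beta\le0.32$. At $\delta=1/n$ its bound is $5.71\log n$, against a lower bound of $4.90\log n$. CEDA-Plateau has $B\approx4.90$, which is optimal because $\kappa=1$ here.

## 6 Related works

The model, the performance measures and the two-step structure come from Shen et al. (2020), the closest earlier work. Babb et al. (1998) introduced Bayesian escalation with overdose control. Aziz et al. (2021) analyzed Thompson sampling for dose finding, and Chien et al. (2024) studied safe allocation with heterogeneous participants.

Among safe bandit results, Chen et al. (2022) is the closest. They assume no toxicity model and prove that logarithmically many unsafe allocations are then necessary, so our gains over their bounds rely on the model. Restricting play to certified actions is standard (Sui et al., 2015; Amani et al., 2019). Shi et al. (2023) and Zuo and Stradi (2026) give order-level lower bounds on the cost of leaving an initial safe policy. We know of no earlier exact trade-off such as (6), or counterpart of Theorem 4.

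The program (6) follows the approach of Lai and Robbins (1985), Burnetas and Katehakis (1996) and Graves and Lai (1997). The value $V(\nu,0)$ is what that approach gives in this model, and the certification constraints are our addition. General algorithms for such bounds (Combes et al., 2017) sample every arm and so are not $\delta$-safe.

Our tools also have precedents. The index (4) is a stratified version of KL-UCB (Cappé et al., 2013). The statistic (3) is a plug-in likelihood ratio of the kind used by Robbins and Siegmund (1974). Verma and Hanawal (2021) reduce regret using control variates with known means; here toxicity plays that role, and its mean is learned through the model. Das et al. (2026) use reward–cost dependence in pure exploration. Bounded regret from a shared parameter appears in Lattimore and Munos (2014) and Atan et al. (2015).

## 7 Conclusions

Under a one-parameter toxicity model, a trial can avoid all overdoses with probability tending to one and still attain the optimal logarithmic regret. Polynomially small overdose levels have a price, which a linear program gives exactly for each instance. Monotone efficacy removes the dependence on trial size. These guarantees require a correct toxicity model and a safe lowest dose, and their value in small trials remains to be assessed.

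---

# Supplementary Material

## A Preliminaries

Let $\nu_k$ be the law of $(X,Y)$ at dose $k$. We realize the outcomes at each dose as an i.i.d. sequence, read in order. Let $\mathcal F_t$ be generated by the first $t$ outcomes and the design's randomization, so that $I(t+1)$ is $\mathcal F_t$-measurable. Constants $C$ may change between lines, but never depend on $n$, $\delta$ or the design.

**Change of measure** (Kaufmann et al., 2016, Lemma 1; Garivier et al., 2019). For instances $\nu,\nu'$, a stopping time $\sigma\le n$ and an event $A\in\mathcal F_\sigma$,
$$\sum_k\mathbb E_\nu[N_k(\sigma)]\,\mathrm{KL}(\nu_k\|\nu_k')\ge\mathrm{kl}\big(\mathbb P_\nu(A),\mathbb P_{\nu'}(A)\big)\ge\mathbb P_\nu(A)\log\frac1{\mathbb P_{\nu'}(A)}-\log2. \tag{7}$$

**Method of types.** The empirical law $\hat\mu$ of $i$ draws from a law $\mu$ on four points takes at most $(i+1)^3$ values. Each value $\mu'$ has probability at most $e^{-i\,\mathrm{KL}(\mu'\|\mu)}$. Hence
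$$\mathbb P[i\,\mathrm{KL}(\hat\mu\|\mu)>x]\le(i+1)^3e^{-x}. \tag{8}$$

**An identity for model (1).** Let $\psi(x)=x^2/(e^x-1)$ and $h(x)=x/(1-e^{-x})$. The function $h$ increases strictly from $1$ to $\infty$ on $(0,\infty)$.

For $k\le M$, put $x=-\log p_j(a_k)$ and $r=a^*/a_k>1$, so that $D_{jk}=\mathrm{kl}(e^{-rx},e^{-x})$. The function $u\mapsto\mathrm{kl}(e^{-rx},e^{-ux})$ vanishes at $u=r$ and has derivative $-x(1-e^{-(r-u)x})/(e^{ux}-1)$. Therefore
$$D_{jk}=\psi(x)\int_1^r\frac{1-e^{-(r-u)x}}{x}\cdot\frac{e^x-1}{e^{ux}-1}\,du. \tag{9}$$

## B Proof of Proposition 1

The two inequalities follow from joint convexity of $\mathrm{kl}$ and from Pinsker's inequality. Under independence, $u=(v,v)$ gives equality.

Conversely, suppose that $v<1$ and equality holds, but $X$ and $Y$ are dependent. Then $0<q_k<1$. A minimizer $u$ defines a law $\mu$ with $\mu(Y=1)=p_k$, $\mu(X=1)\ge v$ and $\mathrm{KL}(\nu_k\|\mu)=\mathrm{kl}(q_k,v)$. By the chain rule, conditioning on $X$, the laws $\mu$ and $\nu_k$ have the same conditional distribution of $Y$ given $X$. Hence
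$$0=\mu(Y=1)-p_k=\big(\mu(X=1)-q_k\big)\big(\nu_k(Y=1\mid X=1)-\nu_k(Y=1\mid X=0)\big).$$
Both factors are nonzero, a contradiction.

If $X=Y$, then $q_{k0}=0$ and $q_k=p_k$. Every feasible $u$ has $(1-p_k)u_0\ge\Delta_k$, and $\mathrm{kl}(0,u_0)\ge u_0$. Thus $J_k\ge\Delta_k$. ∎

## C Proof of Lemma 1

For $t\ge1$, the function $H(a)=\sum_{s\le t}(p_{I(s)}(a)-Y_s)$ is continuous and strictly decreasing. If $\hat a(t)\ge a^*+\zeta$, then $H(a^*+\zeta)\ge0$, since otherwise a point just below $a^*+\zeta$ would give a smaller $|H|$. Consequently $H(a^*)\ge tg_\zeta$. Similarly, $\hat a(t)\le a^*-\zeta$ implies $H(a^*)\le-tg_\zeta$.

The sum $H(a^*)$ consists of martingale differences, each with conditional range of length one. The Azuma–Hoeffding inequality gives the claim. ∎

## D Proof of Lemma 2

Assume $M<K$. If $m(t)>M$, then dose $k=M+1$ passes. This requires $\hat a(t)\ge a_k\ge a^*+\Gamma$, so Lemma 1 gives the second bound.

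For the first bound, put $p=p_{I(s)}(a^*)$, $p_0=p_{I(s)}(a_k)$ and $p'=p_{I(s)}(\hat a(s-1)\vee a_k)$. These are $\mathcal F_{s-1}$-measurable, and $p'\le p_0<p$. The exponential of the $s$-th summand of (3) has conditional mean
$$p\frac{p'}{p_0}+(1-p)\frac{1-p'}{1-p_0}=1+\frac{(p-p_0)(p'-p_0)}{p_0(1-p_0)}\le1.$$
So $\mathbb E\,e^{Z_k(t)}\le1/((t+1)(t+2))$, and Markov's inequality finishes the proof. ∎

## E Proof of Theorem 1

Call a sample from dose $k$ *$\eta$-accurate* if both toxicity outcomes occur in it, its toxicity rate is within $\eta$ of $p_k$, and $|\hat q_{ky}-q_{ky}|\le\eta$ for both $y$.

**Lemma 3.** *Fix an instance and $\eta\in(0,1)$. Under any allocation rule, run indefinitely, there is a random integer $\tau\ge1$ with $\mathbb E\tau\le C(\nu,\eta)$ such that, for all $t\ge\tau$:*

- *(a) $|\hat a(t)-a^*|<\Gamma$, and $|p_k(\hat a(t))-p_k|\le\eta$ for all $k$;*
- *(b) $|Z_k(t)-\sum_jN_j(t)D_{jk}|\le\eta t$ for $2\le k\le M$;*
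- *(c) the sample from dose $k$ is $\eta$-accurate whenever $N_k(t)\ge\tau$;*
- *(d) $F_k(t)\ge q_k-2\eta$ for all $k$.*

*Proof.* We find a time for each property and take the maximum. If the probabilities of a sequence of events decay exponentially, then the last index at which one occurs has an exponential tail. With Lemma 1 and continuity, this proves (a).

For (b), the summands of (3) are uniformly bounded. The $s$-th has conditional mean $\varphi_{I(s)}(\hat a(s-1))$, where
$$\varphi_j(a)=\ell\big(p_j,p_j(a\vee a_k)\big)-\ell\big(p_j,p_j(a_k)\big)$$
is continuous and $\varphi_j(a^*)=D_{jk}$. Choose $\zeta>0$ so that $|\varphi_j(a)-D_{jk}|\le\eta/4$ for all $j$ whenever $|a-a^*|<\zeta$. Choose $\lambda\in(0,1)$ so that $\lambda\max_{j,a}|\varphi_j(a)-D_{jk}|\le\eta/4$.

By Lemma 1, outside an event of probability exponentially small in $t$, we have $|\hat a(s)-a^*|<\zeta$ for all $s\ge\lfloor\lambda t\rfloor$. The sum of the conditional means is then within $\eta t/2$ of $\sum_jN_j(t)D_{jk}$. By Azuma–Hoeffding, the martingale part exceeds $\eta t/4$ in absolute value with exponentially small probability. Finally, $\log((t+1)(t+2))\le\eta t/4$ for large $t$. This proves (b).

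For (c), let $\sigma_k$ be the largest $i\ge0$ for which the first $i$ outcomes of dose $k$ are not $\eta$-accurate. Since $0<p_k<1$, accuracy holds whenever the empirical law lies in a fixed neighborhood of $\nu_k$. By Hoeffding's inequality, $\sigma_k$ has an exponential tail. We take $\tau>\max_k\sigma_k$.

For (d), let $G_i$ be the value of $\sum_yN_{ky}\,\mathrm{kl}(\hat q_{ky},q_{ky})$ computed from the first $i$ outcomes of dose $k$, and let $G=\max_{i\le\sigma_k}G_i$. By the chain rule, $G_i$ is at most $i$ times the divergence of the empirical law from $\nu_k$. For a sufficiently large constant $C_0$, (8) gives
$$\mathbb P[G>x]\le\mathbb P[\sigma_k>C_0x]+(C_0x+1)^4e^{-x}\le C(1+x)^4e^{-x}.$$
The times with $f(t)<G$ form an initial segment. Its expected length is at most
$$C\sum_{t\ge0}\frac{(1+f(t))^4}{(t+3)\log^6(t+3)}<\infty.$$
Consider a later time $t$ at which (a) holds. If $N_k(t)\le\sigma_k$, then $u=(q_{k0},q_{k1})$ is feasible in (4). Otherwise $u=(\hat q_{k0}(t),\hat q_{k1}(t))$ is feasible, and each coordinate is within $\eta$ of its true value. In both cases (a) yields $F_k(t)\ge q_k-2\eta$. ∎

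**Lemma 4.** *Let $v\in(q_k,1]$ and $0<J'<J_k(v)$. For all sufficiently small $\eta$, if $t\ge\tau$ and $F_k(t)\ge v-2\eta$, then $N_k(t)\le\max\{\tau,f(t)/J'\}$.*

*Proof.* Suppose $N_k(t)\ge\tau$, so that the sample is $\eta$-accurate. By (a), a maximizer $u$ in (4) satisfies $(1-p_k)u_0+p_ku_1\ge v-3\eta$. It also satisfies
$$\sum_y\frac{N_{ky}(t)}{N_k(t)}\,\mathrm{kl}(\hat q_{ky}(t),u_y)\le\frac{f(t)}{N_k(t)}.$$
For small $\eta$, the left side exceeds $J'$ for all $\eta$-accurate samples and all $u$ with $(1-p_k)u_0+p_ku_1\ge v-3\eta$. Otherwise we could let $\eta\to0$ and extract a convergent subsequence of the points $u$. Lower semicontinuity of $\mathrm{kl}$ would then give $J_k(v)\le J'$. ∎

**Duration of escalation.** Let $\underline D=\min_{j,k}D_{jk}>0$, take $\eta\le\underline D/2$, and put $T=2L/\underline D$. We claim that, under any allocation rule,
$$t\ge\tau\ \text{ and }\ m(t)<k\le M\quad\Longrightarrow\quad t\le T\ \text{ and }\ \sum_jN_j(t)D_{jk}\le L+\eta T. \tag{10}$$
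Indeed, dose $k'=m(t)+1\le k$ fails to pass. By (a), $\hat a(t)\ge a_{k'}$, so $Z_{k'}(t)<L$. By (b),
$$t\underline D\le\sum_jN_j(t)D_{jk'}\le L+\eta t,$$
which gives $t\le T$. Since $a_{k'}\le a_k<a^*$, we have $D_{jk}\le D_{jk'}$, and (10) follows.

**Counting allocations.** For each $k\in\mathcal S$, choose $0<J_k'<J_k$. Take $\eta$ small enough for the finitely many uses of Lemma 4 below.

Fix $k\in\mathcal S$ with $N_k(n)>0$. Let $t+1\le n$ be the last patient given dose $k$, so that $N_k(n)=N_k(t)+1$. If $t<\tau$, then $N_k(t)\le\tau$. Otherwise there are three cases.

1. *$m(t)\ge k^*$.* Then $F_k(t)\ge F_{k^*}(t)\ge q^*-2\eta$. Lemma 4 gives $N_k(t)\le\max\{\tau,f(n)/J_k'\}$.
2. *$m(t)<k^*$, and some admissible $j$ has $q_j>q_k$.* Then $F_k(t)\ge q_j-2\eta$, and $t\le T$ by (10). Lemma 4 and Proposition 1 give $N_k(t)\le\max\{\tau,f(T)/(q_j-q_k)^2\}$.
3. *$m(t)<k^*$, and no admissible dose is better than $k$.* Then $k$ is a record dose and $m(t)<k^+\le k^*$. Applying (10) to $k^+$ gives $N_k(t)\le w_k(L+\eta T)$.

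Altogether,
$$\mathbb EN_k(n)\le\max\Big\{\frac{f(n)}{J_k'},\ w_k\Big(1+\frac{2\eta}{\underline D}\Big)L\Big\}+Cf(T)+\mathbb E\tau+1.$$
Unsafe doses contribute at most $\delta$ to $R(n)$, by summing Lemma 2 over $t$. Also, $f(n)=\log n+o(\log n)$ as $n\to\infty$, and $f(T)=o(L)$ as $L\to\infty$. Choosing first $1/J_k'$ close enough to $1/J_k$, and then $\eta$ small enough, proves (5). ∎

## F Proofs of Theorem 2 and Corollary 1

Lemma 2 gives $\mathbb EU(n)\le\sum_{t\ge0}\delta/((t+1)(t+2))=\delta$.

Let $\lambda=(\theta-p_M)/2>0$. By the second bound of Lemma 2, we have $m(t)\le M$ for all $t\ge\lfloor\lambda n\rfloor$, outside an event of probability exponentially small in $n$. In that case $U(n)\le\lambda n$, so
$$\sum_{t\le n}p_{I(t)}\le np_M+\lambda n=n(\theta-\lambda).$$
Azuma–Hoeffding gives $\mathbb P[\sum_{t\le n}(Y_t-p_{I(t)})>\lambda n]\le e^{-2n\lambda^2}$. This proves Theorem 2.

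If $|\hat a(n)-a^*|<\Gamma$, then $\hat d(n)=M$. Corollary 1 therefore follows from Lemma 1. ∎

## G Proof of Theorem 3

**Lemma 5.** *Consider a $\delta$-safe design and $2\le k\le k^*$. Let $\sigma$ be the number of patients treated before any dose $\ge k$ is given, with $\sigma=n$ if none is given. Then*
$$\sum_{j<k}\mathbb E[N_j(\sigma)]D_{jk}\ge\Big(1-\frac{R(n)}{n\Delta_{\min}}\Big)L-\log2 .$$

*Proof.* Obtain $\nu'$ by replacing $a^*$ with some $a'\in(a_{k-1},a_k)$ and keeping every $q_{jy}$. Then $\mathrm{KL}(\nu_j\|\nu_j')=\mathrm{kl}(p_j(a^*),p_j(a'))$.

The time $\sigma$ is a stopping time. Let $A=\{\sigma<n\}$. Under $\nu'$ all doses $\ge k$ are unsafe, so $\mathbb P_{\nu'}(A)\le\delta$. Under $\nu$, on $A^c$ every patient receives a dose in $\mathcal S$, so $\mathbb P_\nu(A^c)\le R(n)/(n\Delta_{\min})$. Apply (7) and let $a'\uparrow a_k$. ∎

**Part 1.** We first show that $\liminf_n\mathbb EN_k(n)/\log n\ge1/J_k$ for $k\in\mathcal S$. If $q^*=1$, then $J_k=\infty$ and there is nothing to prove.

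Otherwise, obtain $\nu'$ by replacing $(q_{k0},q_{k1})$ with some $u\in(0,1)^2$ such that $q_k':=(1-p_k)u_0+p_ku_1>q^*$. Dose $k$ is then the only optimal safe dose. For $A=\{N_k(n)\le n/2\}$, validity gives $\mathbb P_\nu(A)\to1$ and
$$\mathbb P_{\nu'}(A)\le\frac2n\Big(\frac{R_{\nu'}(n)}{q_k'-q^*}+\mathbb E_{\nu'}U(n)\Big)\le n^{-1+o(1)}.$$
By (7), $\liminf_n\mathbb EN_k(n)/\log n\ge1/\mathrm{KL}(\nu_k\|\nu_k')$. To make this divergence approach $J_k$, mix a minimizer defining $J_k$ with a vanishing amount of $(v,v)$, where $q^*<v<1$, and use convexity. This argument needs only $\mathbb EU(n)\le n^{o(1)}$, which justifies the remark after Theorem 3.

Now take a subsequence along which $R(n)/\log n$ tends to its lower limit, which we may assume finite. Along a further subsequence, $(\mathbb EN_k(n)/\log n)_{k\in\mathcal S}$ converges. By the preceding argument and Lemma 5, its limit is feasible in (6). This proves part 1.

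**Part 2.** Let $x$ solve (6) for $\nu$, and set $x_j=0$ for $j\notin\mathcal S$. Modify CEDA as follows. If some admissible dose $j$ has $N_j(t)<x_j\log n$, give such a dose and call the allocation *forced*. Otherwise use the index.

This design is $\delta_n$-safe by Theorem 2. The counting argument of Appendix E gains one case, a forced last allocation, in which $N_k(t)\le x_k\log n$. So the regret is $O(\log n)$ in every instance, and the family is valid.

In the instance $\nu$, we replace cases 2 and 3 by the following argument. Suppose the last allocation of $k$ is unforced, with $t\ge\tau$ and $m=m(t)<k^*$. Then $N_j(t)\ge x_j\log n$ for all $j\le m$. By (10) and the feasibility of $x$,
$$\underline D\,\big(N_k(t)-x_k\log n\big)\le\sum_{j\le m}\big(N_j(t)-x_j\log n\big)D_{j,m+1}\le L+\eta T-\beta\log n .$$
Consequently
$$\limsup_n\frac{\mathbb EN_k(n)}{\log n}\le\max\Big\{\frac1{J_k'},\ x_k+\frac{2\eta\beta}{\underline D^2}\Big\}.$$
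Let $\eta\downarrow0$ and then $J_k'\uparrow J_k$. The right side tends to $x_k$, and part 1 supplies the matching lower bound.

**Part 3.** Validity follows from Theorems 1 and 2. Theorem 1 also gives
$$\limsup_n\frac{R(n)}{\log n}\le\sum_{k\in\mathcal S}\Delta_k\max\{1/J_k,\beta w_k\}.$$
If $\beta w_k\le1/J_k$ for all $k\in\mathcal S$, the right side equals $V(\nu,0)\le V(\nu,\beta)$. This includes the case $k^*=1$. If $k^*=2$, the only nonzero weight is $w_1=1/D_{12}$, and the right side equals $V(\nu,\beta)$. Part 1 completes the proof. ∎

## H Proof of Theorem 4

Take $a^*=(1+\epsilon)a_3$, with $\epsilon>0$ small enough that $M=3$. For $j=1,2$, put $z_j=-\log p_j(a_3)$. Expanding (9) gives
$$D_{j3}=\psi(z_j)\Big[\frac{\epsilon^2}2-\frac{z_j+h(z_j)}6\,\epsilon^3+O(\epsilon^4)\Big].$$
Since $z_1\ne z_2$ and $z+h(z)$ is strictly increasing, the two expansions differ at order $\epsilon^2$ or at order $\epsilon^3$.

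Write $\{i,j\}=\{1,2\}$ with $\lambda:=D_{i3}/D_{j3}<1$, and put $b=(1-\lambda)/2$. Then $1/b=O(1/\epsilon)$ and $D_{j3}=O(\epsilon^2)$, while $D_{12}$ has a positive limit as $\epsilon\to0$. We can therefore fix $\epsilon$ so that
$$D_{j3}\Big(\frac1b+\frac{2\beta}{D_{12}}\Big)<\beta. \tag{11}$$

Define two instances with this $a^*$, independent outcomes, $q_j=0$, $q_i=b$, and zero efficacy above dose 3. In $\nu$ let $q_3=(1+\lambda)b$, and in $\nu'$ let $q_3=1$. Both have $k^*=3$.

Every optimal solution $x$ of (6) for $\nu$ has $x_j\le\max\{1/J_j,\beta/D_{12}\}$. Otherwise, lower $x_j$ by a small $s>0$ and raise $x_i$ by $s/\lambda$. This preserves feasibility and changes the cost by $-s(1+\lambda)b+sb<0$. Also, $J_j=\mathrm{kl}(0,(1+\lambda)b)\ge b$.

For $\nu'$, both $J_i$ and $J_j$ are infinite, and every optimal solution $x'$ has $x_i'\le\beta/D_{12}$. Otherwise, lower $x_i'$ by a small $s>0$ and raise $x_j'$ by $\lambda s$. This preserves feasibility and changes the cost by $-s(1-b)+\lambda s<0$.

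Suppose a valid family attains $V$ in both instances. As in Appendix G, along a common subsequence its normalized expected counts converge to optimal solutions $x$ and $x'$.

Let $\sigma$ be as in Lemma 5 with $k=3$. The instances agree at doses 1 and 2, so $\mathbb EN_1(\sigma)$ and $\mathbb EN_2(\sigma)$ are the same in both. Along a further subsequence, these counts divided by $\log n$ converge to limits $y_1,y_2$, with $y_j\le x_j$ and $y_i\le x_i'$. Lemma 5 now gives
$$\beta\le y_iD_{i3}+y_jD_{j3}\le D_{j3}\Big(\frac1b+\frac{2\beta}{D_{12}}\Big),$$
which contradicts (11). ∎

## I Proof of Theorem 5

Under Assumption 2, only the doses below $k^*$ contribute to $R(n)$. Since $D_{jk}\le D_{j,k-1}$ for $2\le k\le k^*$, induction in the triangular system shows that $x^\circ\ge0$.

**Upper bound.** Run the design indefinitely, with $\eta$, $\tau$ and $T$ as in Appendix E. By (10), each $N_j(\infty)$ with $j<k^*$ is finite. For $2\le k\le k^*$, put $\Lambda_k=\sum_{j<k}N_j(\infty)D_{jk}$. In this argument the constants $C$ do not depend on $\eta$.

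Let $t+1$ be the last patient given a dose below $k$. If $t<\tau$, then $\Lambda_k\le C\tau$. Otherwise (10) gives $\Lambda_k\le L+\eta T+C$.

Next, let $t+1$ be the first patient given a dose $\ge k$. Then $Z_k(t)\ge L$, and all earlier patients received doses below $k$. If $t<\tau$, boundedness of the summands of (3) gives $L\le C\tau$, so $\Lambda_k\ge0\ge L-C\tau$. If $t\ge\tau$, Lemma 3(b) gives $\Lambda_k\ge L-\eta t$. Here $t\le\tau+T+1$, by (10) and because $m(t-1)<k$.

Thus $|\Lambda_k-L|\le C(\eta L+\tau)$ for every $k$. Inverting the triangular system yields
$$N_j(\infty)\le x_j^\circ L+C(\eta L+\tau).$$
Multiply by $\Delta_j$, sum over $j<k^*$, take expectations, and choose $\eta$ small.

**Lower bound.** Let $L'$ be the right side of Lemma 5. It suffices to prove $\kappa R(n)\ge BL'$, which rearranges to the claim. We may assume $L'>0$.

For $j<k\le k^*$, put $\bar D_{jk}=\max_{i\le j}D_{ik}$. This is nondecreasing in $j$, and $D_{jk}\le\bar D_{jk}\le\kappa D_{jk}$. Let
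$$z_j=\kappa\,\mathbb EN_j(n)-L'x_j^\circ,\qquad s_j=z_1+\dots+z_j.$$
Lemma 5 and the definition of $x^\circ$ give $\sum_{j<k}z_j\bar D_{jk}\ge\kappa L'-\kappa L'=0$. Summation by parts turns this into
$$s_{k-1}\bar D_{k-1,k}\ge\sum_{j\le k-2}s_j\big(\bar D_{j+1,k}-\bar D_{jk}\big).$$
By induction, $s_j\ge0$ for all $j<k^*$. The gaps are nonincreasing and $\Delta_{k^*}=0$, so
$$\kappa R(n)-BL'=\sum_{j<k^*}\Delta_jz_j=\sum_{j<k^*}s_j(\Delta_j-\Delta_{j+1})\ge0.\qquad∎$$

**Identification of $k^*$.** Suppose $k^*\ge2$ and $q^*<1$. Obtain $\nu'$ by setting both conditional efficacies of dose $k^*-1$ to $q^*$. This instance satisfies Assumption 2, and its optimal dose is $k^*-1$. If the regret in $\nu$ is bounded, then the left side of (7) with $\sigma=n$ is bounded. So the probability of recommending $k^*$ cannot tend to one under $\nu$ and to zero under $\nu'$.

## J Proof of Proposition 2

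Both factors in the integrand of (9) are nonincreasing in $x$. The first equals $\int_0^{r-u}e^{-sx}\,ds$. The second has logarithmic derivative $(h(x)-h(ux))/x\le0$.

Let $i\le j<k\le k^*$, and put $z_i=-\log p_i(a_k)$ and $z_j=-\log p_j(a_k)$. Then $z_i\ge z_j>\log(1/\theta)$, so
$$\frac{D_{ik}}{D_{jk}}\le\frac{\psi(z_i)}{\psi(z_j)}.$$
Since $(\log\psi)'(x)=(2-h(x))/x$, the function $\psi$ increases up to the root $x_0\approx1.5936$ of $h(x)=2$ and decreases afterwards.

If $z_j\ge x_0$, the ratio is at most one. This always holds when $\theta\le0.2$, because $\log5>x_0$. Otherwise, for $\theta\le0.35$, the ratio is at most
$$\frac{\psi(x_0)}{\psi(\log(1/0.35))}<\frac{0.648}{0.593}<1.1.\qquad∎$$
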